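\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newcommand{\mbf}[1]{\boldsymbol{#1}}
\newcommand{\Qn}{\mathbb{Q}_n}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\inprod}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{A Staircase Wilks Theorem for the Quasi-likelihood Ratio Test\\ of Neural Networks Trained by Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Likelihood ratio tests for neural networks are usually analyzed at global minimizers. They are computed by gradient descent, and their behavior in experiments depends on the step size. We find the limit law of the statistic that is computed. Let $T$ be the sum of the step sizes, and let the tested input enter a smooth network through a sufficiently wide layer of sigmoid units with a fixed common bias and fixed, balanced output weights. For $T=n^a$ with $0<a<1$ and $a\neq\frac12,\frac34,\frac56,\ldots$, we prove that the null limit is chi-squared with exactly $\lceil1/(2-2a)\rceil$ degrees of freedom. Between two consecutive exceptional exponents the test is asymptotically equivalent to a polynomial regression test, and at each of them the degree goes up by one. Only the first of these plateaus can be seen by linearizing the network. For an arbitrary smooth architecture of fixed size, with all weights trained from a root-$n$ consistent null fit, we prove a chi-squared limit for $1\ll T\ll\sqrt n\log n$. This horizon cannot be extended in general. We also give conservative chi-squared critical values for every $a<1$.
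\end{abstract}

\section{Introduction}

Neural networks appeal to investigators in association studies because they can represent nonlinear effects. A natural way to test an input is to compare the training losses of two networks, one with the input and one without it. Wilks' theorem does not apply to this comparison, since the weights are not identifiable under the null hypothesis. When both losses are minimized globally, the statistic typically converges to the supremum of a functional of a Gaussian process \citep{liu2003} or diverges \citep{fukumizu2003}. Recent responses include bootstrap calibration \citep{tuvaandorj2026}, chi-squared approximations assessed by simulation \citep{zhou2026}, and tests based on the gradient of the fitted network \citep{horel2020}.

\citet{shen2022} proposed a sieve quasi-likelihood ratio (SQLR) test, which refers the loss difference to $\chi^2_1$ and needs no sample splitting. Their derivation divides by the norm of a Riesz representer that vanishes when the tested inputs have no effect, so it does not establish this limit. Their experiments nevertheless support the calibration, and on real data their $P$-values are close to those of the linear $F$-test. In their simulations the larger network is started at the null fit, with the new weights at zero, and is trained with a much smaller step size. They report that the step size is decisive, and leave open both its choice and the extension to deep architectures. This suggests that the degrees of freedom are determined by the algorithm.

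Existing results connect training with inference mainly in linear regimes. They concern early stopping of kernel methods \citep{liucheng2018}, tangent kernels \citep{yan2025,yao2026}, or hidden layers that are not trained \citep{ballarin2026}. The closest statistical idea is the EM-test of \citet{li2009}, which obtains a simple null law in a singular mixture model by taking a fixed number of iterations. \citet{dwivedi2020} showed that EM can need polynomially many iterations in such models. In learning theory, plateaus caused by coinciding hidden units go back to \citet{saad1995} and \citet{fukumizu2000}. Stagewise learning of polynomial components in high dimensions is studied by \citet{abbe2023} and, partly by formal asymptotics, by \citet{berthier2023}. To our knowledge, the null law of a likelihood ratio has not been followed through the successive nonlinear stages of training.

In this paper we do so for one tested input that enters a smooth network through a layer of sigmoid units whose input weights are trained. Let $T$ be the sum of the step sizes. Our main result, Theorem \ref{Thm: main}, gives the following null limits, and continues the pattern to any prescribed order when the layer is wide enough:
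\[
\begin{array}{c|c}
\text{training time}&\text{null limit}\\ \hline
1\ll T\ll n^{1/2}\log n&\chi^2_1\\
n^{1/2}\log n\ll T\ll n^{3/4}&\chi^2_2\\
n^{3/4}\log n\ll T\ll n^{5/6}&\chi^2_3\\
n^{1-1/(2k-2)}\log n\ll T\ll n^{1-1/(2k)}&\chi^2_k
\end{array}
\]
On the $k$th plateau, the statistic differs by $o_p(1)$ from that of a regression on polynomials of degree $k$, which also determines its local power. \citet{terasvirta1993} built a test by replacing a hidden unit with its Taylor polynomial. Here gradient descent makes that replacement by itself, and the training time selects the degree. The first plateau holds for every smooth architecture, with degrees of freedom given by the rank of the information matrix.

Section 2 gives the general results. Section 3 applies them to neural networks, and Section 4 discusses their scope. The proofs of the results in Section 2 are in the supplementary materials.

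\section{Quasi-Likelihood Ratio Test along Gradient Descent}

Consider the regression model
\[
Y_i=f_0(\mbf X_i)+n^{-1/2}\psi(\mbf X_i)+\epsilon_i,\qquad i=1,\ldots,n.
\]
The covariates are i.i.d.\ with distribution $P$ on $[-1,1]^d$. The errors are i.i.d., independent of the covariates, with mean zero and variance $\tau^2\in(0,\infty)$. The function $f_0$ does not depend on the tested inputs. The null hypothesis $H_0$ is $\psi=0$, and a fixed $\psi\in L_2(P)$ gives a local alternative. We write $a_n\ll b_n$ for $a_n/b_n\to0$, $|\cdot|$ for the Euclidean norm, and $\inprod{\cdot}{\cdot}_n$, $\norm{\cdot}_n$ for the empirical inner product and norm.

Let $f_\theta$ be a network of fixed size with trainable weights $\theta$. Let $\Theta_0$ be the subspace on which the weights attached to the tested inputs vanish, and let $\hat\theta\in\Theta_0$ be the null fit. With $\Qn(\theta)=n^{-1}\sum_i(Y_i-f_\theta(\mbf X_i))^2$, define
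\[
\theta_{t+1}=\theta_t-\eta_t\nabla\Qn(\theta_t),\qquad T_t=\sum_{u<t}\eta_u .
\]
Training stops after a deterministic number $t=t(n)$ of steps. We put $T=T_t$ and
\[
LR_n=n\big[\Qn(\hat\theta)-\Qn(\theta_t)\big],\qquad \hat\tau_n^2=\Qn(\hat\theta).
\]
We use the following conditions.
\begin{itemize}
\item[(C1)] (\textbf{Network}) The map $\theta\mapsto f_\theta(\mbf x)$ is infinitely differentiable. This map and each of its derivatives are bounded, uniformly in $\mbf x$ and locally uniformly in $\theta$. There is $\theta^*\in\Theta_0$ with $f_{\theta^*}=f_0$.
\item[(C2)] (\textbf{Warm Start}) $|\hat\theta-\theta^*|+|\theta_0-\theta^*|=O_p(n^{-1/2})$, and the gradient of $\Qn$ along $\Theta_0$ at $\hat\theta$ is $o_p(n^{-1/2})$.
\item[(C3)] (\textbf{Step Sizes}) The $\eta_t$ are deterministic and may depend on $n$. They satisfy $\sum_t\eta_t=\infty$ and $0<\eta_t\leq\bar\eta$, where $\bar\eta$ is a constant with $2\bar\eta\norm{I}<1$ and $I=\int\nabla f_{\theta^*}\nabla f_{\theta^*}^T\,dP$.
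\end{itemize}

\begin{remark}
Condition (C1) covers deep, convolutional and recurrent networks with smooth activations. The matrix $I$ may be singular, $\theta^*$ need not be unique, and the inputs may be dependent. In all results below the iterates stay within $o_p(1)$ of $\theta^*$, so bounds on the weights that are slack at $\theta^*$ never become active.
\end{remark}

Let $\cT_0\subset L_2(P)$ be the span of the first derivatives of $f_\theta$ at $\theta^*$ along $\Theta_0$. For $k\geq1$, let $\cT_k$ be the span of all derivatives of orders $1,\ldots,k$ at $\theta^*$. Put $y_i=Y_i-f_0(\mbf X_i)$. For a finite-dimensional space $\cT\supset\cT_0$ of bounded functions, let $\Pi_{\cT}$ be the empirical projection onto $\cT$, and set
\[
R_n(\cT)=n\norm{\Pi_{\cT}y}_n^2-n\norm{\Pi_{\cT_0}y}_n^2 .
\]
This is the usual statistic for two nested linear models. If $\psi_{\cT}$ is the $L_2(P)$ projection of $\psi$ onto $\cT\ominus\cT_0$, the central limit theorem gives
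\begin{equation}\label{Eq: linear}
R_n(\cT)/\tau^2\xrightarrow{d}\chi^2_{\dim\cT-\dim\cT_0}\big(\norm{\psi_{\cT}}^2/\tau^2\big).
\end{equation}

\begin{theorem}\label{Thm: general}
Suppose that (C1)--(C3) hold.
\begin{enumerate}[(i)]
\item If $k\geq1$ and $T\ll n^{k/(k+1)}$, then $LR_n\leq R_n(\cT_k)+o_p(1)$.
\item If $1\ll T\ll\sqrt n\log n$, then $LR_n=R_n(\cT_1)+o_p(1)$.
\end{enumerate}
\end{theorem}

Since $\hat\tau_n^2\to\tau^2$ in probability, we obtain the following calibration.

\begin{corollary}\label{Cor: general}
Let $\nu_k=\dim\cT_k-\dim\cT_0\geq1$. Under $H_0$ and (C1)--(C3), the test that refers $LR_n/\hat\tau_n^2$ to $\chi^2_{\nu_k}$ has asymptotic size at most its nominal level when $T\ll n^{k/(k+1)}$. For $k=1$, its asymptotic size equals the nominal level when $1\ll T\ll\sqrt n\log n$.
\end{corollary}

Exact limits after time $\sqrt n\log n$ require showing that the iterates do not get trapped. We prove this for losses that depend on the weights through signed moments, in analogy with the use of moments for overfitted mixtures \citep{heinrich2018,wu2020}. The result is deterministic.

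Fix $K\geq2$ and coprime integers $r_+,r_-\geq K$, for example $K+1$ and $K$. Let $r=r_++r_-$ and
\begin{equation}\label{Eq: alpha}
\alpha_j=1/r_+\quad(1\leq j\leq r_+),\qquad\alpha_j=-1/r_-\quad(r_+<j\leq r).
\end{equation}
For $\theta=(\beta,w)\in\R^{d_0}\times(-1,1)^r$, put
\[
c_l(w)=\sum_{j=1}^r\alpha_jw_j^l,\qquad m(\theta)=(\beta,c_1(w),c_2(w),\ldots)\in\HH:=\R^{d_0}\times\ell^2 .
\]
Note that $c_0=0$. Let $\HH_k\subset\HH$ be the subspace in which only $\beta,c_1,\ldots,c_k$ may be nonzero. We run gradient descent on $L(\theta)=\Phi(m(\theta))$, where $\Phi\in C^2(\HH)$. Let $\Lambda\geq2$ and $\delta>0$, and let $\Phi_k$ be the minimum of $\Phi$ on $\{m\in\HH_k:\norm m\leq1/\Lambda\}$.
\begin{itemize}
\item[(D1)] (\textbf{Curvature}) For $\norm m\leq1/\Lambda$, we have $\norm{\nabla^2\Phi(m)}\leq\Lambda$, and the restriction of $\nabla^2\Phi(m)$ to $\HH_K$ has smallest eigenvalue at least $1/\Lambda$.
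\item[(D2)] (\textbf{Scores}) $\norm{\nabla\Phi(0)}\leq\Lambda\delta$, and $\Phi_{k-1}-\Phi_k\geq\delta^2/\Lambda$ for $1\leq k\leq K$.
\item[(D3)] (\textbf{Algorithm}) $|\theta_0|\leq\Lambda\delta$, and the initial weights satisfy $|w_i-w_j|\geq\delta^\Lambda$ for $i\neq j$. Moreover $0<\eta_t\leq\Lambda$, $\sum_t\eta_t=\infty$, and $\eta_t\norm{\nabla^2L(\theta)}\leq1$ for $|\theta|\leq1/\Lambda$.
\end{itemize}

\begin{theorem}\label{Thm: staircase}
There are $C,\delta_0>0$, depending only on $K,r_+,r_-,\Lambda$, with the following property. Suppose that (D1)--(D3) hold with $\delta\leq\delta_0$, that $2\leq k\leq K$, and that
\[
C\,\delta^{-2+1/(k-1)}\log(1/\delta)\leq T_t\leq C^{-1}\delta^{-2+1/k}.
\]
Then, at step $t$,
\[
|L(\theta_t)-\Phi_k|\leq C\delta^{2+1/k},\qquad C^{-1}\delta^{1/k}\leq\max_j|w_j|\leq C\delta^{1/k}.
\]
\end{theorem}

\begin{remark}
The proof rests on the following mechanism. Fitting $c_k$ at size $\delta$, while the lower moments stay $O(\delta)$, forces the weights to occupy $k+1$ positions separated by about $\delta^{1/k}$. That is just enough for $c_{k+1}$ to be varied independently, so the gradient cannot vanish. The weights then move at speed about $\delta^2$, which gives the time scale $\delta^{-2+1/k}$. A nonvanishing gradient does not finish the proof, because the weights could drift rigidly instead of spreading out. We show that there are finitely many rigidly drifting configurations, and that each of them contains two coinciding units that gradient descent pushes apart.
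\end{remark}

\section{An Application to Neural Networks}

Let $\sigma(x)=(1+e^{-x})^{-1}$. We start with the architecture of \citet{shen2022}, at a fixed width,
\[
f_\theta(\mbf x)=a_0+\sum_{j=1}^ra_j\sigma(\mbf\gamma_j^T\mbf x+\gamma_{0,j}),
\]
and with the constant null model of their genetic analyses.

\begin{prop}\label{Prop: Ftest}
Suppose that $f_0$ is constant and $P$ has a density. Start from $\mbf\gamma_j=0$, from any fixed biases and any fixed $a_1,\ldots,a_r$ that are not all zero, and from the $a_0$ for which the output equals the sample mean. Train all weights with step sizes satisfying (C3). If $1\ll T\ll\sqrt n\log n$, then
\[
LR_n/\hat\tau_n^2=d\,F_n+o_p(1),
\]
where $F_n$ is the $F$-statistic of the linear regression of $Y$ on $\mbf X$. If $T\ll n^{k/(k+1)}$, chi-squared critical values with $\binom{d+k}{k}-1$ degrees of freedom are asymptotically conservative.
\end{prop}

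\begin{proof}
Every network in $\Theta_0=\{\mbf\gamma_j=0\text{ for all }j\}$ is constant. So the starting point minimizes $\Qn$ on $\Theta_0$, and (C2) holds with a $\theta^*$ that differs from it only in $a_0$. Every derivative of order at most $k$ at $\theta^*$ is a polynomial of degree at most $k$. The derivative in $\mbf\gamma_j$ is $a_j\sigma'(\gamma_{0,j})\mbf x$, so $\cT_1$ is the space of affine functions. Apply Theorem \ref{Thm: general}.
\end{proof}

For $d=1$, this proves the $\chi^2_1$ calibration for the warm-started statistic in the stated range of $T$. It is also consistent with the agreement between SQLR and the $F$-test in Tables 2 and 3 of \citet{shen2022}.

We now turn to the full staircase. Write $\mbf X=(X,\mbf Z)$, where the scalar $X$ is the tested input. With the weights (\ref{Eq: alpha}) and a fixed bias $b$, let
\begin{equation}\label{Eq: network}
f_\theta(x,\mbf z)=H\big(\mbf z,\beta,N_w(x)\big),\qquad N_w(x)=\sum_{j=1}^r\alpha_j\sigma(b+w_jx),\qquad\theta=(\beta,w).
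\end{equation}
Here $H(\mbf z,\beta,u)$ is smooth in $(\beta,u)$ in the sense of (C1). Since $N_0=0$, the null model is $H(\mbf z,\beta,0)$, and $\theta^*=(\beta^*,0)$. The choice $H=\beta+u$ gives a network with one hidden layer. More generally, $H$ may be a deep network in $\mbf z$ with $u$ added to one of its preactivations.

Let $\dot H_\beta$ and $\dot H_u$ be the derivatives of $H$ at $(\beta^*,0)$, and put
\[
\cP_0=\cT_0,\qquad\cP_k=\cT_0+\mathrm{span}\{\dot H_u(\mbf z)\,x^l:1\leq l\leq k\}.
\]
When $H=\beta+u$, the space $\cP_k$ consists of the polynomials in $x$ of degree at most $k$.
\begin{itemize}
\item[(C4)] The components of $\dot H_\beta$ and the functions $\dot H_ux,\ldots,\dot H_ux^K$ are linearly independent in $L_2(P)$, and $\sigma^{(l)}(b)\neq0$ for $1\leq l\leq K$. The initial value of $w$ is $n^{-\gamma}\omega$, where $\gamma\geq1/2$ and $\omega$ is a fixed vector with distinct entries.
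\end{itemize}
Each $\sigma^{(l)}$ is a nonzero polynomial in $\sigma$ with integer coefficients. So (C4) excludes only finitely many biases, and $b=1$ is always allowed because $\sigma(1)$ is transcendental. The initial perturbation only breaks the symmetry between identical units, and $\gamma$ may be arbitrarily large.

\begin{theorem}[Staircase Wilks Theorem]\label{Thm: main}
Suppose that the network (\ref{Eq: network}) satisfies (C1)--(C4), and let $1\leq k\leq K$. Assume that
\[
1\ll T\ll\sqrt n\log n\quad\text{if }k=1,\qquad
n^{1-\frac1{2k-2}}\log n\ll T\ll n^{1-\frac1{2k}}\quad\text{if }k\geq2 .
\]
Then $LR_n=R_n(\cP_k)+o_p(1)$. In particular,
\[
LR_n/\hat\tau_n^2\xrightarrow{d}\chi^2_k\big(\norm{\psi_{\cP_k}}^2/\tau^2\big),
\]
and the limit under $H_0$ is $\chi^2_k$.
\end{theorem}

\begin{proof}
Since $\cT_1=\cP_1$, the case $k=1$ is Theorem \ref{Thm: general}(ii). For $k\geq2$, we verify (D1)--(D3) with $\delta=n^{-1/2}$, after translating so that $\beta^*=0$.

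Put $\sigma_l=\sigma^{(l)}(b)/l!$. The Taylor series of $\sigma$ at $b$ has radius at least $\pi$. Hence $\sum_l|\sigma_l|<\infty$ and $N_w(x)=\sum_{l\geq1}\sigma_lx^lc_l(w)$ for $w\in(-1,1)^r$. Thus $\Qn(\theta)=\Phi(m(\theta))$ with
\[
\Phi(\beta,c)=\frac1n\sum_{i=1}^n\Big(Y_i-H\Big(\mbf Z_i,\beta,\sum_{l\geq1}\sigma_lX_i^lc_l\Big)\Big)^2 .
\]
The $\HH$-valued function $\varphi=(\dot H_\beta,\sigma_1\dot H_ux,\sigma_2\dot H_ux^2,\ldots)$ is bounded. Write $\varphi_i=\varphi(\mbf X_i)$. Computing means and variances gives
\[
\nabla\Phi(0)=-\frac2n\sum_iy_i\varphi_i=O_p(\delta),\qquad
\nabla^2\Phi(0)=\frac2n\sum_i\varphi_i\otimes\varphi_i+O_p(\delta).
\]
On the unit ball, the third derivative of $\Phi$ is bounded by a constant times $1+n^{-1}\sum_i|y_i|$. By (C4), the matrix $\int\varphi\otimes\varphi\,dP$ is positive definite on $\HH_K$. So (D1) holds with probability tending to one when $\Lambda$ is large. In the same way $\nabla^2\Qn(0)\to2I$ in probability, and (C3) gives the bound on $\eta_t\norm{\nabla^2L}$ in (D3).

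Uniformly for $\norm m=O_p(\delta)$, we have $\Phi(m)=\norm{y-\inprod{\varphi}{m}}_n^2+O_p(\delta^3)$. The minimizers of $\Phi$ and of this quadratic on $\HH_l$ are both $O_p(\delta)$ for $l\leq K$. Therefore
\begin{equation}\label{Eq: Phik}
\Phi_l=\norm y_n^2-\norm{\Pi_{\cP_l}y}_n^2+O_p(\delta^3),\qquad0\leq l\leq K .
\end{equation}
It follows that $n(\Phi_{l-1}-\Phi_l)/\tau^2$ converges to a possibly noncentral $\chi^2_1$ variable, which has no atom at zero. The conditions on $\theta_0$ follow from (C2) and (C4). Hence the limit inferior of the probability of (D1)--(D3) tends to one as $\Lambda\to\infty$.

For each fixed $\Lambda$, the time $T$ eventually lies in the window of Theorem \ref{Thm: staircase}. So $\Qn(\theta_t)=\Phi_k+o_p(n^{-1})$. Combine this with (\ref{Eq: Phik}), with the expansion (\ref{Eq: null fit}) of $\Qn(\hat\theta)$ in the supplementary materials, and with (\ref{Eq: linear}).
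\end{proof}

\begin{corollary}
Let $T=n^{a+o(1)}$ with $0<a<1$. Suppose that $1/(2-2a)$ is not an integer and is less than $K$. Under $H_0$ and (C1)--(C4),
\[
LR_n/\hat\tau_n^2\xrightarrow{d}\chi^2_{\lceil1/(2-2a)\rceil}.
\]
\end{corollary}

\begin{remark}
\begin{enumerate}[(i)]
\item The case $k=2$ shows that the horizon $\sqrt n\log n$ in Theorem \ref{Thm: general}(ii) cannot be replaced by a larger order.
\item A nominal $5\%$ test based on $\chi^2_1$ has limiting size $0.05$, $0.147$, $0.279$ and $0.428$ on the first four plateaus. On the plateau where it is valid, its local power against any $\psi$ orthogonal to $\cP_1$ equals its level.
\item For a genotype $X$ taking each of the values $-1,0,1$ with positive probability, take $H=\beta+u$ and $K=2$. The network test is then the additive test before time $\sqrt n\log n$, and the genotypic test with two degrees of freedom on the next plateau.
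\end{enumerate}
\end{remark}

\section{Discussion}

The results answer the step size question of \citet{shen2022} asymptotically, for the networks considered here. Once the individual steps are stable, the limit law depends on the schedule only through the sum of the steps. For any smooth architecture of fixed size, that sum gives a valid chi-squared critical value. For the network (\ref{Eq: network}), it gives the exact degrees of freedom and the local power, although the weights are not identifiable and the loss is not convex.

There are several limitations. The size of the network is fixed, and (C2) asks the null fit to be root-$n$ close to some representation of $f_0$. This holds for a constant or regular null model, but can fail for an overfitted null network trained to convergence. The exact limits beyond the first plateau are proved for one tested input, with the common bias and the output weights (\ref{Eq: alpha}) held fixed. The proof uses both the balance of these weights and the coprimality of $r_+$ and $r_-$. We do not know whether the same staircase holds for vector inputs or when all weights are trained, and in those cases we have only Theorem \ref{Thm: general}. Finally, the windows separate slowly as $n$ grows, and we have not examined the approximation numerically.

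\newpage
\section*{Supplementary Materials}

Throughout, $\delta$ is sufficiently small and $\ell=\log(1/\delta)$. The \emph{duration} of a set of steps is the sum of their step sizes, and its \emph{length} is the sum of the distances $|\theta_{t+1}-\theta_t|$.

We use two standard facts about gradient descent on a function $L$, valid when $\eta_t\norm{\nabla^2L}\leq1$ along the steps. First, Taylor's formula and the Cauchy--Schwarz inequality give, for $t<t'$,
\begin{equation}\label{Eq: descent}
L(\theta_t)-L(\theta_{t+1})\geq\tfrac12\eta_t|\nabla L(\theta_t)|^2,\qquad
|\theta_{t'}-\theta_t|^2\leq2(T_{t'}-T_t)\big(L(\theta_t)-L(\theta_{t'})\big).
\end{equation}
Second, let $U_t$ be $L(\theta_t)$ minus a constant. If $U_t>0$ and $|\nabla L(\theta_t)|\geq a\sqrt{U_t}$, then (\ref{Eq: descent}) yields the bounds of \citet{polyak1963} and \citet{loj1963},
\begin{equation}\label{Eq: PL}
U_{t+1}\leq(1-a^2\eta_t/2)U_t,\qquad
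|\theta_{t+1}-\theta_t|\leq\frac4a\big(\sqrt{U_t}-\sqrt{U_{t+1}}\big)\quad\text{if }U_{t+1}\geq0 .
\end{equation}

\subsection*{Proof of Theorem \ref{Thm: general}}

\begin{lemma}[First Plateau]\label{Lm: first}
Let $L$ be $C^2$ on the ball $|\theta|\leq\delta^{1/2}$, with $\eta_t\norm{\nabla^2L}\leq1$ there. Let $U$ be $L$ minus a constant, and put $\varrho=|\theta|\vee\delta$. Suppose that $\eta_t\leq C_0$, $\sum_t\eta_t=\infty$, $|\theta_0|+|\nabla L(0)|\leq C_0\delta$ and $U(\theta_0)\leq C_0\delta^2$. Suppose also that
\begin{equation}\label{Eq: first}
-C_0\delta\varrho^2\leq U\leq C_0\big(|\nabla L|^2+\delta\varrho^2\big)
\end{equation}
at every point of the ball where $L\leq L(\theta_0)$. Then the following hold, with constants depending only on $C_0$.
\begin{enumerate}[(i)]
\item There is $t_1$ with $T_{t_1}\lesssim\ell$ and $U(\theta_{t_1})\lesssim\delta^3$, such that $|\theta_t|\lesssim\delta$ for all $t\leq t_1$.
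\item For some $c>0$, $|U(\theta_t)|\lesssim\delta^2e^{-cT_t}+\delta^{5/2}$ whenever $T_t\leq c\ell/\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
A step from $\theta$ has length at most $|\theta|+C_0^2\delta\lesssim\varrho$. So a step from a point with $\varrho\leq\delta^{3/4}$ stays in the ball.

Let $t_1$ be the first index with $U\leq2C_0\delta\varrho^2$. Before $t_1$ we have $2C_0\delta^3\leq U\leq2C_0|\nabla L|^2$. By (\ref{Eq: PL}) and induction, the path up to $t_1$ has length $O(\delta)$, and $U(\theta_t)\lesssim\delta^2e^{-cT_t}$ for $t\leq t_1$. This proves (i). It also proves the upper bound in (ii), since $U$ decreases.

Now start from an iterate at or after $t_1$, with $\varrho=\varrho_0\leq\delta^{3/4}$. Up to and including the first iterate with $\varrho>2\varrho_0$, we have $\varrho\lesssim\varrho_0$. So the loss falls by at most $C(\delta^3+\delta\varrho_0^2)\lesssim\delta\varrho_0^2$. By (\ref{Eq: descent}), this passage has duration at least a constant times $1/\delta$. Each passage multiplies $\varrho$ by a bounded factor, so at least a constant times $\ell$ passages are completed before $\varrho$ exceeds $\delta^{3/4}$. Until then $U\geq-C_0\delta^{5/2}$.
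\end{proof}

We now prove Theorem \ref{Thm: general}.

\begin{proof}
Take $\theta^*=0$ and $\delta=n^{-1/2}$, and write $d_\theta=f_\theta-f_0$ and $\Pi_k=\Pi_{\cT_k}$. For every fixed bounded function $\phi$, we have $\inprod y\phi_n=O_p(\delta)$. The empirical Gram matrix of a basis of $\cT_k$ has an invertible limit, so $\norm{\Pi_ky}_n=O_p(\delta)$.

For $|\theta|\leq\delta^{1/(k+1)}$, Taylor's formula gives $d_\theta=\pi_\theta+r_\theta$, with $\pi_\theta\in\cT_k$ and $\norm{r_\theta}_\infty\lesssim|\theta|^{k+1}$. Continuing the expansion to order $2k+1$ gives $\inprod y{r_\theta}_n=O_p(\delta|\theta|^{k+1}+|\theta|^{2k+2})$. Since $y-\Pi_ky$ is orthogonal to $\cT_k$, we obtain, uniformly on this ball,
\begin{equation}\label{Eq: value}
\Qn(\theta)=\norm{y-\Pi_ky}_n^2+\norm{d_\theta-\Pi_ky}_n^2+O_p(\delta|\theta|^{k+1}).
\end{equation}
Similarly, with $\varrho=|\theta|\vee\delta$,
\begin{equation}\label{Eq: gradient}
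\nabla\Qn(\theta)=-2\inprod{y-d_\theta}{\nabla f_{\theta^*}}_n+O_p(\varrho^2),\qquad\nabla^2\Qn(\theta)=2I+o_p(1).
\end{equation}
By (C3), the inequalities (\ref{Eq: descent}) apply on the ball with probability tending to one.

At $\hat\theta$, (C2) and (\ref{Eq: gradient}) give $\norm{\Pi_0(y-d_{\hat\theta})}_n=o_p(\delta)$. Also $d_{\hat\theta}$ is within $O_p(\delta^2)$ of $\cT_0$. Hence $\norm{d_{\hat\theta}-\Pi_0y}_n=o_p(\delta)$, and (\ref{Eq: value}) gives
\begin{equation}\label{Eq: null fit}
\Qn(\hat\theta)=\norm y_n^2-\norm{\Pi_0y}_n^2+o_p(n^{-1}).
\end{equation}

(i) Choose $\rho_n$ with $\delta\sqrt{1+T}\ll\rho_n\ll\delta^{1/(k+1)}$. A step from $|\theta|\leq\rho_n/3$ has length at most $\rho_n/3+O_p(\delta)$, so it stays in the ball of radius $\rho_n$ with probability tending to one. By (\ref{Eq: value}), the loss can fall by only $O_p(\delta^2)$ from $\Qn(\theta_0)$ within that ball. By (\ref{Eq: descent}), the displacement up to time $T$ is $O_p(\delta\sqrt T)=o_p(\rho_n)$. So the iterates remain within $\rho_n/3$ of the origin. Now (\ref{Eq: value}) and (\ref{Eq: null fit}) prove the claim.

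(ii) Let $U=\Qn-\norm{y-\Pi_1y}_n^2$. For $|\theta|\leq\delta^{1/2}$, (\ref{Eq: gradient}) gives
\[
\norm{d_\theta-\Pi_1y}_n\leq\norm{\Pi_1(y-d_\theta)}_n+\norm{d_\theta-\Pi_1d_\theta}_n=O_p\big(|\nabla\Qn(\theta)|+\varrho^2\big).
\]
Since $\varrho^4\leq\delta\varrho^2$, this and (\ref{Eq: value}) with $k=1$ give (\ref{Eq: first}) with $C_0=O_p(1)$. Lemma \ref{Lm: first}(ii) yields $nU(\theta_t)=o_p(1)$, and (\ref{Eq: null fit}) completes the proof.
\end{proof}

\subsection*{Auxiliary Results on Signed Moments}

In this subsection $1\leq k\leq K-1$, and constants depend only on $k,r_+,r_-$.

\begin{lemma}[Forced Spread]\label{Lm: spread}
There is $\kappa_0>0$ with the following property. Let $u\in\mathbb C^r$ satisfy $\sum_ju_j=0$ and $S=\max_{i,j}|u_i-u_j|>0$. If $|c_l(u)|\leq\kappa_0S^l$ for $1\leq l<k$, then $k+1$ of the $u_j$ are at mutual distance at least $\kappa_0S$. Consequently, every polynomial $p(x)=\sum_{l=0}^kp_lx^l$ satisfies
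\[
\sum_{l=0}^k|p_l|S^l\lesssim\max_j|p(u_j)| .
\]
\end{lemma}

\begin{proof}
By scaling we may take $S=1$. If no $\kappa_0$ works, compactness gives a vector $u$ with at least two and at most $k$ distinct entries such that $c_0(u)=\cdots=c_{k-1}(u)=0$. A Vandermonde matrix is invertible, so the $\alpha_j$ at each distinct entry sum to zero. This gives a nonempty proper subset of the units, with $i$ positive and $i'$ negative weights, such that $i/r_+=i'/r_-$. That is impossible because $r_+$ and $r_-$ are coprime. The second claim follows by Lagrange interpolation at the $k+1$ separated points.
\end{proof}

Fix $a\in\{-1,1\}$ and $\hat v\in\{-1/r,1/r\}$. A \emph{wave} is a pair $(u,p)$, where $u\in\R^r$ and $p$ is a real polynomial of degree $k$ with leading coefficient $a$, such that
\begin{equation}\label{Eq: wave}
\sum_ju_j=0,\qquad c_l(u)=0\quad(l<k),\qquad\alpha_jp(u_j)=\hat v\quad(1\leq j\leq r).
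\end{equation}
In the application, $\alpha_jp(u_j)$ is the rescaled velocity of unit $j$, so a wave drifts rigidly.

\begin{lemma}[Instability of Waves]\label{Lm: wave}
There are finitely many waves, and $u$ determines $p$. In every wave there are $i\neq j$ with
\[
\alpha_i=\alpha_j,\qquad u_i=u_j,\qquad\alpha_ip'(u_i)>0 .
\]
\end{lemma}

\begin{proof}
Consider the complex solutions of (\ref{Eq: wave}). Summing the last equations gives $a\,c_k(u)=r\hat v$, so the diameter $S$ of $u$ is bounded below. Lemma \ref{Lm: spread} gives $\sum_l|p_l|S^l\lesssim1$. Since $|p_k|=1$, both $u$ and $p$ are bounded. A compact algebraic subset of a complex affine space is finite \citep{chirka1989}. Also $u$ has $k+1$ distinct entries, so it determines $p$.

Now let $(u,p)$ be a wave. Replacing it by $(-u,-p(-\,\cdot))$ if necessary, we may assume $\hat v>0$, since this leaves each $\alpha_jp'(u_j)$ unchanged. We continue to write $a$ for the leading coefficient. Then $p(u_j)$ has the sign of $\alpha_j$, so units at the same position have the same sign.

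The signs change at least $k$ times along the line. Otherwise some polynomial of degree less than $k$ would have the sign of $\alpha_j$ at every $u_j$, contrary to the moment conditions. Choose positions of units $x_0<\cdots<x_k$ with alternating signs. All $k$ roots of $p$ lie in $(x_0,x_k)$, so $p(x_i)$ has the sign of $(-1)^{k-i}a$. For $1\leq i\leq k$, let $z_i$ be the smallest point of $(x_{i-1},x_i]$ with $p(z_i)=p(x_i)$. On $[x_{i-1},z_i)$ we have $p/p(x_i)<1$, and hence $p(x_i)p'(z_i)\geq0$. Therefore
\[
\pi_i:=\frac{p'(z_i)}{ka\prod_{j\neq i}(z_i-z_j)}\geq0,\qquad\sum_{i=1}^k\pi_i=1,
\]
where the identity is Lagrange's formula for the leading coefficient of $p'$.

Let $p[x,u]=(p(x)-p(u))/(x-u)$. This is a polynomial of degree $k-1$ in $u$, so the moment conditions give
\[
q(x):=\sum_{\alpha_j>0}|\alpha_j|\,p[x,u_j]=\sum_{\alpha_j<0}|\alpha_j|\,p[x,u_j].
\]
The polynomial $q$ has degree $k-1$ and leading coefficient $a$. To evaluate $q(z_i)$, use the sum over the units that have the sign of $p(x_i)$. They all satisfy $p(u_j)=p(z_i)$, so only those located at $z_i$ contribute. Thus $q(z_i)=\mu_ip'(z_i)$, where $\mu_i=\sum_{u_j=z_i}|\alpha_j|$. Lagrange's formula for the leading coefficient of $q$ now reads
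\[
\sum_{i=1}^k\pi_i\mu_i=\frac1k .
\]
So some $i$ has $\pi_i>0$ and $\mu_i\geq1/k$. Since $|\alpha_j|\leq1/K<1/k$, at least two units lie at $z_i$. They have the sign of $p(x_i)$, and $p(x_i)p'(z_i)>0$.
\end{proof}

\subsection*{Proof of Theorem \ref{Thm: staircase}}

From now on, constants depend only on $K,r_+,r_-,\Lambda$. Let $P_k$ be the projection onto $\HH_k$. Put
\[
W=\max_j|w_j|,\qquad S=\max_{i,j}|w_i-w_j|,\qquad h=\frac1r\sum_jw_j,\qquad
D=\max_{i\neq j,\ \alpha_i=\alpha_j}\log\frac1{|w_i-w_j|}.
\]
For $W\leq1/2$ we have $\norm{m-P_km}\lesssim W^{k+1}$. Write $\lambda=-\nabla\Phi(m)=(\lambda_\beta,\lambda_1,\lambda_2,\ldots)$. The negative gradient of $L$ is
\[
g=\big(\lambda_\beta,\alpha_1F(w_1),\ldots,\alpha_rF(w_r)\big),\qquad F(x)=\sum_{l\geq1}l\lambda_lx^{l-1}.
\]
If $\alpha_i=\alpha_j$, the mean value theorem shows that one step acts on the gap by
\begin{equation}\label{Eq: gap}
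w_i-w_j\longmapsto\big(1+\eta_t\alpha_iF'(x)\big)(w_i-w_j),\qquad x\text{ between }w_i\text{ and }w_j .
\end{equation}
Let $\one=(0,1,\ldots,1)$ be the direction that translates all the $w_j$. The derivative of $m$ in this direction is $\partial m=(0,0,2c_1,3c_2,\ldots)$.

Let $m^k$ be the minimizer defining $\Phi_k$, and put $\lambda^k=-\nabla\Phi(m^k)$. By (D1) and (D2), $\norm{m^k}+\norm{\lambda^k}\lesssim\delta$ and $P_k\lambda^k=0$. Write $m^k_k$ for the $c_k$-coordinate of $m^k$. Smoothness and strong convexity give
\[
\Phi_{k-1}\leq\Phi(P_{k-1}m^k)\leq\Phi_k+\tfrac\Lambda2(m^k_k)^2,\qquad
\Phi_k-\Phi_{k+1}\leq\tfrac\Lambda2(\lambda^k_{k+1})^2 .
\]
Hence, by (D2),
\begin{equation}\label{Eq: nondegenerate}
|m^k_k|\asymp\delta,\qquad|\lambda^k_{k+1}|\asymp\delta\qquad(1\leq k<K).
\end{equation}

Call $\theta$ \emph{admissible} if $|\theta|\leq\delta^{1/(K+1)}$ and $L(\theta)\leq L(\theta_0)$.

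\begin{lemma}[Basic Bounds]\label{Lm: basic}
The following hold at an admissible point.
\begin{enumerate}[(i)]
\item $\norm m+\norm\lambda+\norm{\partial m}+|g|\lesssim\delta$. The functions $F,F',\ldots,F^{(K)}$ are $O(\delta)$ on $[-\frac12,\frac12]$.
\item $|\one\cdot g|\lesssim\delta^2$, and $|\nabla^2L\,\one|\lesssim\delta$ along the step from that point.
\item For $0\leq k\leq K$,
\[
-C\delta\norm{m-P_km}\leq L-\Phi_k\leq C\big(\norm{P_k\lambda}^2+\delta\norm{m-P_km}\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\norm{m-P_Km}\lesssim\delta$ and $L(\theta_0)\leq\Phi(0)+C\delta^2$. Taylor's formula with (D1) and (D2) gives $\Phi(m)\geq\Phi(0)+\norm{P_Km}^2/(2\Lambda)-C\delta\norm m$. So $\norm m\lesssim\delta$, and therefore $\norm\lambda\lesssim\delta$. Also $\norm{\partial m}\lesssim\norm m+W^{K+1}$. The bounds on $F$ and $g$ follow from the bound on $\lambda$.

For (ii), use $\one\cdot g=\inprod\lambda{\partial m}$. Both factors have bounded derivatives. Both are $O(\delta)$ along the step, because the step has length $O(\delta)$. So the product is $O(\delta^2)$, and its gradient $-\nabla^2L\,\one$ is $O(\delta)$.

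For (iii), we have $|\Phi(m)-\Phi(P_km)|\lesssim\delta\norm{m-P_km}$, and strong convexity gives
\[
0\leq\Phi(P_km)-\Phi_k\lesssim\norm{P_k\nabla\Phi(P_km)}^2\lesssim\norm{P_k\lambda}^2+\norm{m-P_km}^2 .\qedhere
\]
\end{proof}

By (i), (\ref{Eq: descent}) and induction, the iterates remain admissible as long as $W=o(\delta^{1/(K+1)})$. A single step from an admissible point has length $O(\delta)$ and duration $O(1)$. By (\ref{Eq: gap}), it changes $D$ by $O(\eta_t\delta)$.

We say that an iterate is \emph{at level $k$} if
\begin{equation}\label{Eq: level}
W\lesssim\delta^{1/k},\qquad L\leq\Phi_k+C\delta^{2+1/k},\qquad D\lesssim\ell .
\end{equation}
The constants may grow from one level to the next.

\begin{lemma}[Passage to the Next Level]\label{Lm: passage}
Let $1\leq k<K$, and let $\theta_{t_k}$ be admissible and at level $k$. Then there is $t_{k+1}\geq t_k$ such that $\theta_{t_{k+1}}$ is admissible and at level $k+1$, and $T_{t_{k+1}}-T_{t_k}\lesssim\ell\,\delta^{-2+1/k}$.
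\end{lemma}

\begin{proof}
Put $s=\delta^{1/k}$, $\bar s=\delta^{1/(k+1)}$, and
\[
v=\frac{(k+1)\lambda^k_{k+1}m^k_k}r,\qquad\Delta=\Phi_k-\Phi_{k+1},\qquad U=L-\Phi_{k+1},\qquad G=\Phi_k-L-rvh .
\]
Then $|v|\asymp\delta^2$ and $\Delta\asymp\delta^2$. The quantity $G$ is the gain over level $k$, less the part of it that is due to translation.

We follow the iterates from $t_k$ under the provisional restrictions
\begin{equation}\label{Eq: provisional}
T_t-T_{t_k}\leq\ell^2s/\delta^2,\qquad S\leq\ell\bar s .
\end{equation}
We will prove that, up to $t_{k+1}$, these two quantities are in fact $O(\ell s/\delta^2)$ and $O(\bar s)$. One more step cannot then violate (\ref{Eq: provisional}), so the restrictions are justified by induction. Lemma \ref{Lm: basic}(ii) gives $|h|\lesssim\ell^2s$, and hence $W\lesssim\ell\bar s$. So the iterates are admissible, and $W^{k+2}=o(\delta)$.

\medskip\noindent\emph{Step 1: a lower bound on the gradient.}
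Let $\bar c_l=\sum_j\alpha_j(w_j-h)^l$, so that $|\bar c_l|\leq2S^l$. Since $c_0=0$ and every $c_l$ is $O(\delta)$, the binomial formula gives
\begin{equation}\label{Eq: centered}
\bar c_l=c_l-lhc_{l-1}+O(\delta h^2)=c_l+o(\delta),\qquad1\leq l\leq k+1 .
\end{equation}
By (\ref{Eq: level}) and (D2), $\Phi_{k-1}-L\gtrsim\delta^2$. Lemma \ref{Lm: basic}(iii) then gives $|c_k|+|c_{k+1}|\gtrsim\delta$, and (\ref{Eq: centered}) gives
\[
S\gtrsim s .
\]
It follows that $|\bar c_l|\lesssim\delta=o(S^l)$ for $l<k$. Apply Lemma \ref{Lm: spread} to the Taylor polynomial of $F$ at $h$. The result is
\begin{equation}\label{Eq: interpolation}
\sum_{l=0}^k|F^{(l)}(h)|S^l\lesssim|g|+\delta S^{k+1}.
\end{equation}
Since $F^{(l)}(h)=(l+1)!\lambda_{l+1}+O(\delta W)$ and $|\lambda_\beta|\leq|g|$, we get $\norm{P_{k+1}\lambda}\lesssim S^{-k}|g|+\delta W$. Moreover $\delta^2W^2\leq\delta^2\bar s=\delta\bar s^{k+2}$. By Lemma \ref{Lm: basic}(iii), there is $C_1$ with
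\[
U\leq C_1\big\{S^{-2k}|g|^2+\delta(W\vee\bar s)^{k+2}\big\}.
\]
Define $t_{k+1}$ as the first index $t\geq t_k$ at which $U\leq2C_1\delta(W\vee\bar s)^{k+2}$. Before $t_{k+1}$,
\begin{equation}\label{Eq: Loj}
U\gtrsim\delta^2\bar s,\qquad|g|\gtrsim S^k\sqrt U .
\end{equation}
In particular $|g|\gtrsim\delta S^{k+1}$. So (\ref{Eq: interpolation}) gives $|F'|\lesssim|g|/S$ on the convex hull of the $w_j$, and (\ref{Eq: gap}) gives
\begin{equation}\label{Eq: gap change}
\big|\text{change of }\log|w_i-w_j|\text{ in one step}\big|\lesssim\eta_t|g|/S\qquad(i\neq j,\ \alpha_i=\alpha_j).
\end{equation}

\medskip\noindent\emph{Step 2: an upper bound on $G$.}
Let $E=\norm{P_km-m^k}$. We claim that
\begin{equation}\label{Eq: G bound}
G+E^2/(4\Lambda)\leq C\delta S^{k+1}.
\end{equation}
The left side is $O(\delta^2)$, so we may assume $S\leq\bar s$. Expand $\Phi(m)$ at $P_km$, where $\Phi\geq\Phi_k+E^2/(2\Lambda)$ and $\nabla\Phi=-\lambda^k+O(E)$. This gives
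\[
\Phi_k-L\leq-\frac{E^2}{2\Lambda}+\lambda^k_{k+1}c_{k+1}+C\big(\delta W^{k+2}+EW^{k+1}+W^{2k+2}\big).
\]
By (\ref{Eq: centered}) and $|c_k-m^k_k|\leq E$,
\[
\lambda^k_{k+1}c_{k+1}=rvh+O\big(\delta S^{k+1}+\delta|h|E+\delta^2h^2\big).
\]
Absorbing the terms that are linear in $E$, we obtain
\[
G+\frac{E^2}{4\Lambda}\leq C\big(\delta S^{k+1}+\delta^2h^2+\delta W^{k+2}+W^{2k+2}\big).
\]
Now use $W\leq S+|h|$. The terms in $S$ are $O(\delta S^{k+1})$, because $S^{k+1}\leq\delta$. The terms in $h$ are at most $\delta^2s^2$ times a power of $\ell$, which is $o(\delta^2s)$. Since $\delta^2s\lesssim\delta S^{k+1}$, this proves (\ref{Eq: G bound}).

If $G\geq A\delta^2s$ and $U\geq\Delta/2$, then (\ref{Eq: Loj}) and (\ref{Eq: G bound}) give $|g|\gtrsim A^{k/(k+1)}\delta^2$. On the other hand, (\ref{Eq: descent}) and Lemma \ref{Lm: basic}(ii) give $G_{t+1}-G_t\geq\eta_t(|g|^2/2-C\delta^4)$. So we can fix a constant $A\geq1$ such that
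\begin{equation}\label{Eq: A}
G\geq A\delta^2s\ \text{ and }\ U\geq\Delta/2\quad\Longrightarrow\quad G_{t+1}-G_t\geq\eta_t|g|^2/4 .
\end{equation}

\medskip\noindent\emph{Step 3: energy during the drift.}
The \emph{drift} consists of the steps from $t_k$ until $G$ first reaches $A\delta^2s$. During the drift $U=\Delta-G-rvh\geq\Delta/2$, and so $|g|\gtrsim\delta S^k$. We leave out its last step, whose effect is covered by the bounds for a single step.

Assume provisionally that $S\leq\ell s$. Since $G\geq-C\ell^2\delta^2s$, (\ref{Eq: G bound}) bounds $E^2$ by $\delta^2s$ times a power of $\ell$. Also $W\lesssim\ell^2s$. Hence
\begin{equation}\label{Eq: frozen}
\norm{m-m^k}+\norm{\lambda-\lambda^k}\leq\delta s^{1/3}.
\end{equation}
Using $P_k\lambda^k=0$, we find
\[
\one\cdot g=\inprod{\lambda^k}{\partial m}+O(\delta^2s^{1/3})=(k+1)\lambda^k_{k+1}c_k+O(\delta^2s^{1/3})=rv+O(\delta^2s^{1/3}).
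\]
Let $e=g-v\one$ be the velocity relative to the translation, so that $|\one\cdot e|\lesssim\delta^2s^{1/3}$. By Taylor's formula, with the Hessian taken at an intermediate point,
\[
G_{t+1}-G_t=\eta_t\big(|e|^2+v\,\one\cdot e\big)-\tfrac12\eta_t^2\,g^T\nabla^2L\,g .
\]
Lemma \ref{Lm: basic}(ii) and (D3) give $\eta_tg^T\nabla^2L\,g\leq|e|^2+C\delta(|e|^2+v^2)$. Therefore
\[
G_{t+1}-G_t\geq\eta_t\big(|e|^2/4-C\delta^4s^{1/3}\big).
\]
At $t_k$ we have $G\geq-C\delta^2s$. Summing over the drift and using (\ref{Eq: provisional}), we obtain
\begin{equation}\label{Eq: energy}
\sum\eta_t|e|^2\lesssim\delta^2s .
\end{equation}
A step changes $S$ by at most $2\eta_t|e|$. When $S$ exceeds a large constant multiple of $s$, the bound $|g|\gtrsim\delta S^k$ forces $|e|\geq\delta^2$. By (\ref{Eq: energy}), such steps change $S$ by $O(s)$ in total. Thus $S\asymp s$ throughout the drift, which justifies the assumption $S\leq\ell s$.

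\medskip\noindent\emph{Step 4: duration of the drift.}
Let $\tilde s=|m^k_k|^{1/k}\asymp s$ and $V=r|v|\asymp\delta^2$. Rescale by
\[
u_j=\frac{w_j-h}{\tilde s},\qquad\hat F(x)=\frac{F(h+\tilde sx)}V,\qquad\hat e=\frac eV,\qquad\hat\eta_t=\frac{\eta_tV}{\tilde s},\qquad\hat v=\frac vV .
\]
Then $u$ is bounded, $\hat\eta_t=o(1)$, a step moves $u$ by at most $\hat\eta_t|\hat e|$, and $\sum\hat\eta_t|\hat e|^2\lesssim1$. The change in (\ref{Eq: gap change}) is $O(\hat\eta_t(1+|\hat e|))$.

Let $p$ be the Taylor polynomial of $\hat F$ of degree $k$ at zero. Then $\hat F-p$ and its derivative are $O(s)$ on bounded sets. By (\ref{Eq: interpolation}), the coefficients of $p$ are $O(1+|\hat e|)$. By (\ref{Eq: frozen}), its leading coefficient is $a+o(1)$, where $a=\operatorname{sign}\lambda^k_{k+1}$. Moreover,
\[
\sum_ju_j=0,\qquad c_l(u)=o(1)\quad(l<k),\qquad|\alpha_jp(u_j)-\hat v|\leq|\hat e|+o(1).
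\]
So every limit point of $(u,p)$, as $\delta\to0$ and $\hat e\to0$, is a wave.

For each wave, choose a pair $(i,j)$ as in Lemma \ref{Lm: wave}. Since the waves are finite in number, there are constants $\rho,\kappa>0$ with two properties. The vectors $u$ of distinct waves are more than $3\rho$ apart. If $(u,p)$ is within $\rho$ of a wave, then $\alpha_i\hat F'\geq\kappa$ between $u_i$ and $u_j$ for the pair chosen for that wave. By compactness, there is a constant $\zeta>0$ such that, for small $\delta$, $|\hat e|\leq\zeta$ implies that $(u,p)$ is within $\rho$ of a wave. Call a step \emph{slow} if $|\hat e|\leq\zeta$, and \emph{fast} otherwise.

Divide the drift into a bounded number of blocks of consecutive steps, so that each block either is a single step or has $\sum\hat\eta_t|\hat e|^2\leq\zeta\rho/2$. Consider a block of the second kind. Its fast steps have $\sum\hat\eta_t|\hat e|\leq\rho/2$ and $\sum\hat\eta_t\lesssim1$. So $u$ moves by at most $\rho/2+o(1)$ from one slow step to the next. Hence all slow steps of the block, if there are any, are near the same wave.

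Let $(i,j)$ be the pair chosen for that wave, and let $D_0$ be the value of $D$ at the start of the block. By (\ref{Eq: gap}), each slow step increases $\log|w_i-w_j|$ by at least $\kappa\hat\eta_t/2$. The fast steps decrease it by $O(1)$ in total. It starts at or above $-D_0$ and stays negative. Therefore the block has
\[
\sum\hat\eta_t\lesssim1+D_0 .
\]
By (\ref{Eq: gap change}), we also have $D\lesssim1+D_0$ at its end. The number of blocks is bounded, and $D\lesssim\ell$ at $t_k$. We conclude that the drift has duration $O(\ell s/\delta^2)$, and that $D\lesssim\ell$ and $S\lesssim s$ at its end.

\medskip\noindent\emph{Step 5: expansion.}
Consider the subsequent steps at which $U\geq\Delta/2$. By (\ref{Eq: A}), $G$ keeps increasing. Put $\xi=(G/\delta)^{1/(k+1)}$. Then $s\leq\xi\lesssim\bar s$, and (\ref{Eq: G bound}) gives $\xi\lesssim S$. So $|g|\gtrsim\delta\xi^k$, and (\ref{Eq: A}) yields
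\[
\xi_{t+1}^{k+1}-\xi_t^{k+1}\gtrsim\eta_t|g|\,\xi_t^k .
\]
Since $\eta_t|g|\lesssim\delta\leq\xi_t$, this implies
\[
\xi_{t+1}-\xi_t\gtrsim\eta_t|g|,\qquad
\log\frac{\xi_{t+1}}{\xi_t}\gtrsim\frac{\eta_t|g|}{\xi_t}\gtrsim\max\Big\{\frac{\eta_t|g|}S,\ \frac{\eta_t\delta^2}s\Big\}.
\]
Sum these inequalities. The expansion has length $O(\bar s)$ and duration $O(\ell s/\delta^2)$, and by (\ref{Eq: gap change}) it increases $D$ by $O(\ell)$.

\medskip\noindent\emph{Step 6: convergence.}
At the remaining steps before $t_{k+1}$ we have $U<\Delta/2$. Then $G\geq\Delta/3$, so (\ref{Eq: G bound}) gives $S\gtrsim\bar s$. By (\ref{Eq: Loj}), $|g|\gtrsim\bar s^k\sqrt U$ and $U\gtrsim\delta^2\bar s$. By (\ref{Eq: PL}), these steps have length $O(\delta/\bar s^k)=O(\bar s)$ and duration $O(\ell\bar s^{-2k})$. Here $\bar s^{-2k}=\bar s^2/\delta^2\leq s/\delta^2$. By (\ref{Eq: gap change}), they increase $D$ by $O(1)$.

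Steps 4--6 show that the elapsed time is $O(\ell s/\delta^2)$ and $S=O(\bar s)$ throughout. This justifies (\ref{Eq: provisional}), and $t_{k+1}$ is finite because $\sum_t\eta_t=\infty$. At $t_{k+1}$ we have $W\leq S+|h|\lesssim\bar s$, $U\lesssim\delta\bar s^{k+2}=\delta^2\bar s$ and $D\lesssim\ell$. This is (\ref{Eq: level}) at level $k+1$.
\end{proof}

We now finish the proof of Theorem \ref{Thm: staircase}.

\begin{proof}
At an admissible point, $F(w_1)=\lambda_1+O(\delta W)$, so $\norm{P_1\lambda}\lesssim|g|+\delta W$. By Lemma \ref{Lm: basic}(iii), the function $U=L-\Phi_1$ satisfies (\ref{Eq: first}). Lemma \ref{Lm: first}(i) gives $t_1$ with $T_{t_1}\lesssim\ell$, $W\lesssim\delta$ and $L\leq\Phi_1+C\delta^3$. By (D3) and (\ref{Eq: gap}), $D\leq\Lambda\ell+O(\delta\ell)$ at $t_1$. So $\theta_{t_1}$ is at level $1$.

Fix $2\leq k\leq K$ and put $s=\delta^{1/k}$. Repeated use of Lemma \ref{Lm: passage} gives an iterate $\theta_{t_k}$ at level $k$, with $T_{t_k}\lesssim\ell\,\delta^{-2+1/(k-1)}$. Consider the later iterates, up to and including the first one with $|\theta_t-\theta_{t_k}|>s$. They have $W\lesssim s$, so they are admissible. Lemma \ref{Lm: basic}(iii) and the monotonicity of $L$ give
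\[
|L(\theta_t)-\Phi_k|\lesssim\delta s^{k+1}=\delta^2s .
\]
By (\ref{Eq: descent}), $|\theta_t-\theta_{t_k}|^2\lesssim T_t\,\delta^2s$. So the displacement cannot exceed $s$ while $T_t\leq C^{-1}s/\delta^2$, provided $C$ is large. This proves the bound on $L$ and the upper bound on $W$ in the stated window. Finally, $\delta^2\lesssim\Phi_{k-1}-L\lesssim\delta W^k$ by (D2) and Lemma \ref{Lm: basic}(iii), which gives $W\gtrsim s$.
\end{proof}

\end{document}
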